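\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title[Sharp remainder conditions for the Hill process]{Sharp remainder conditions for the functional generalized Hill process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62G32, 60F17. Secondary 62G30, 60G42, 60F05}
\keywords{Extreme value index; Generalized Hill process; Karamata representation; Spacings; Forward and backward martingales; Kernel estimators; Rounded data.}

\begin{abstract}
We ask how regular a tail must be for the generalized Hill process
\[
T_n(f)=\sum_{j=1}^{k}f(j)\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right),\qquad k\to\infty,\quad k/n\to0,
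\]
to obey the limit laws of the Pareto case for arbitrary weights $f$. Let $p$ and $b$ be the remainders in the Karamata or de Haan representation of the quantile function, and let $g_{1,n}$ and $g_{2,n}$ be the suprema of $|p|$ and $|b|$ on $(0,\lambda k/n]$, where $\lambda>1$. For weights of the size of Hill's, Lo and Deme require $k^{3/2}g_{1,n}\to0$. We prove that
\[
k\,g_{1,n}+\sqrt k\,g_{2,n}\to0
\]
suffices, on every class of weights on which the Pareto process converges weakly. Over families of distributions defined by monotone doubling bounds on $|p|$ and $|b|$, this rate is also necessary, already for one explicit weight. At the threshold a non-Gaussian limit appears along a subsequence, although Lindeberg's condition holds. We also find the sharp condition on $p$ for H\"older kernels, and the exact range of $k$ in which all Lindeberg weights have the standard normal limit on rounded Pareto data.
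\end{abstract}

\maketitle

\section{Introduction}

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent copies of a random variable $X>1$ with distribution function $F$. Throughout, $k=k(n)\to\infty$ and $k/n\to0$. A \emph{weight} is a function $f:\{1,2,\dots\}\to[0,\infty)$. Lo and Deme \cite{ld} introduced the process
\begin{equation}
T_n(f)=\sum_{j=1}^{k}f(j)\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right),
\end{equation}
which is centred and scaled by means of
\[
a_n(f)=\sum_{j=1}^k\frac{f(j)}{j},\qquad \sigma_n^2(f)=\sum_{j=1}^k\frac{f(j)^2}{j^2}.
\]
The weight $f(j)=j$ gives Hill's estimator \cite{hill}, and the powers $j^\tau$ are studied in \cite{dl,ldd}. For Pareto data, $T_n(f)$ is a weighted sum of independent exponential variables. Its standardized version has a centred non-Gaussian limit $\mathcal L(f)$ under
\begin{equation}
0<\sum_{j\ge1}f(j)^2j^{-2}<\infty,\tag{K1}
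\end{equation}
and a standard normal limit under the Lindeberg condition
\begin{equation}
\sigma_n(f)^{-1}\max_{j\le k}f(j)/j\to0.\tag{K2}
\end{equation}

In \cite{ld} these laws are carried over to other distributions, with no smoothness assumption on either $f$ or $F$. The price is a strong condition on the remainders $p$ and $b$ of the representations recalled in Section \ref{sec2}. Fix $\lambda>1$ and put
\[
g_{1,n}=\sup_{0<u\le\lambda k/n}|p(u)|,\qquad g_{2,n}=\sup_{0<u\le\lambda k/n}|b(u)|.
\]
The condition on $p$, which is the remainder that is not integrated, reads
\begin{equation}
g_{1,n}\,\sigma_n(f)^{-1}\sum_{j=1}^kf(j)\to0.\tag{C1}
\end{equation}
For $f(j)\asymp j$ this says $k^{3/2}g_{1,n}\to0$, whereas Hill's estimator only needs $k^{1/2}g_{1,n}\to0$. We want to know how far (C1) can be weakened.

The other methods that we know of use regularity of either $f$ or $F$. The kernels of Cs\"org\H{o}, Deheuvels and Mason \cite{cdm} are monotone, and those of Groeneboom, Lopuha\"a and de Wolf \cite{glw} are smooth. Drees \cite{drees} approximates the tail quantile process, and Beirlant, Dierckx, Guillou and St\u{a}ric\u{a} \cite{bdgs} control partial sums of the errors in the log-spacings. Such results pass to $T_n(f)$ through summation by parts, which replaces $\sum f(j)$ by the total variation of $f$. For a general weight nothing is gained. Approximations in variational distance, as in Falk and Marohn \cite{fm}, cover all weights, but they need conditions on a density and do not apply to discrete data.

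Our main result, Theorem \ref{t:func}, is that under
\begin{equation}
\delta_n:=k\,g_{1,n}+\sqrt k\,g_{2,n}\to0\tag{S}
\end{equation}
the standardized process converges weakly in $\ell^\infty(\cF)$ if and only if its Pareto version does, and then to the same limit. The class $\cF$ of weights is arbitrary. Theorem \ref{t:iff} shows that the rate (S) is necessary for this to hold over a family of distributions given by monotone doubling bounds on $|p|$ and $|b|$. For instance, if $b=0$ and $|p(u)|\le u^\beta$, the normal limit holds for all such $F$ and all $f(j)\asymp j$ exactly when
\[
k=o\big(n^{2\beta/(2\beta+2)}\big).
\]
Condition (C1) gives the exponent $2\beta/(2\beta+3)$, and the classical exponent for Hill's weight is $2\beta/(2\beta+1)$. So the conditions of \cite{ld} can be improved, but not down to the classical ones. The necessity concerns families of weights and distributions, since a particular pair $(f,F)$ may need less. As in \cite{ld}, the Weibull domain is not treated.

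The improvement comes from the randomness of the order statistics, which smooths the remainder. We write the increment of any bounded function over a uniform spacing as a backward martingale difference, minus a forward one, plus a term of order $j^{-1/2}$. The idea is borrowed from stochastic calculus. Forward and backward decompositions go back to Lyons and Zheng \cite{lz} and to F\"ollmer, Protter and Shiryaev \cite{fps}. Our inequality \eqref{main} is an analogue for order statistics of Davie's estimate for Brownian motion \cite{davie}, which Shaposhnikov \cite{shap} proved by time reversal. The lower bound comes from a resonance: the $j$-th order statistic is displaced by only about $\sqrt j$ spacings, so oscillations of that wavelength survive the smoothing.

Section \ref{sec2} fixes the notation and isolates the error terms. Section \ref{sec3} contains the pointwise laws and the counterexamples, and Section \ref{sec4} the functional law. In Section \ref{sec5} we treat weights of power size, H\"older kernels and rounded data. Three lemmas used along the way are proved in Section \ref{sec6}, and two computations are left to the Appendix.

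\section{Some basics on tails and order statistics}\label{sec2}

Put $Q(u)=\log F^{-1}(1-u)$ for $0<u<1$. We always assume either Karamata's representation
\begin{equation}
Q(u)=\log c+\log(1+p(u))-\gamma\log u+\int_u^1\frac{b(t)}t\,dt,\tag{RK}
\end{equation}
or de Haan's representation
\begin{equation}
Q(u)=d-s(u)+\int_u^1\frac{s(t)}t\,dt,\quad s=(1+p)L,\quad L(u)=c\exp\int_u^1\frac{b(t)}t\,dt.\tag{RH}
\end{equation}
Here $c,\gamma>0$, and $p>-1$ and $b$ are Borel functions tending to zero at the origin. The first representation holds when $F$ is in the Fr\'echet domain with index $\gamma$. The second holds when the law of $\log X$ is in the Gumbel domain, in particular when $F$ is. See \cite{dehaan} and \cite[Theorem 1]{ld}.

Let $U_1<\dots<U_n$ be the order statistics of a uniform sample of size $n$, and let $U_{n+1}=1$. We may take $\log X_{n-j+1,n}=Q(U_j)$. By Malmquist's representation, the variables
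\[
E_j=j\log(U_{j+1}/U_j),\qquad 1\le j\le n,
\]
are independent and standard exponential, and
\begin{equation}\label{malm}
-\log U_j=\sum_{l=j}^nE_l/l .
\end{equation}
So $E_j$ is independent of $(U_{j+1},\dots,U_n)$. By the symmetry $u\mapsto1-u$, for $j<n$,
\[
E_j'=(n-j)\log\frac{1-U_j}{1-U_{j+1}}
\]
is standard exponential and independent of $(U_1,\dots,U_j)$.

Let $c_n=\gamma$ under (RK) and $c_n=s(k/n)$ under (RH). The standardized process and its Pareto version are
\[
T_n^*(f)=\frac{T_n(f)-c_na_n(f)}{c_n\sigma_n(f)},\qquad V_n^*(f)=\frac1{\sigma_n(f)}\sum_{j=1}^k\frac{f(j)}j(E_j-1),
\]
with $0/0=0$. We have $V_n^*(f)\leadsto\mathcal L(f)$ under (K1) and $V_n^*(f)\leadsto\mathcal N(0,1)$ under (K2), by \cite[Lemma 1]{ld}. We write $\|\cdot\|_2$ for the norm of $L^2(\PP)$ and $|\cdot|$ for the Euclidean norm. Constants $C$ do not depend on $n$, $j$ or the weights.

For real sequences $f$ and bounded Borel functions $\rho$, define
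\[
R_n(f,\rho)=\sum_{j=1}^kf(j)\big(\rho(U_j)-\rho(U_{j+1})\big).
\]
Summation by parts gives
\begin{equation}\label{abel}
|R_n(f,\rho)|\le\|\rho\|_\infty\Big(|f(1)|+|f(k)|+\sum_{j=2}^k|f(j)-f(j-1)|\Big).
\end{equation}

Let $J_n=[1/(nk),\lambda k/n]$. The event $\Omega_n=\{U_1,U_{k+1}\in J_n\}$ has probability tending to one. Define $\rho_n$ and $\beta_n$ to be zero outside $J_n$, and on $J_n$ put
\begin{align*}
\rho_n&=\gamma^{-1}\log(1+p),&\beta_n&=b/\gamma&&\text{under (RK)},\\
\rho_n&=-pL/c_n,&\beta_n&=(1+p-b)L/c_n-1&&\text{under (RH)}.
\end{align*}
Since $L(u)-L(v)=\int_u^vb(t)L(t)\,dt/t$, in both cases we have, for $u<v$ in $J_n$,
\[
\frac{Q(u)-Q(v)}{c_n}=\log\frac vu+\rho_n(u)-\rho_n(v)+\int_u^v\frac{\beta_n(t)}t\,dt .
\]
Hence, on $\Omega_n$,
\begin{equation}\label{red}
T_n^*(f)-V_n^*(f)=\frac{R_n(f,\rho_n)}{\sigma_n(f)}+\frac1{\sigma_n(f)}\sum_{j=1}^k\frac{f(j)}jD_j,\quad D_j=j\int_{U_j}^{U_{j+1}}\frac{\beta_n(t)}t\,dt .
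\end{equation}
By the Cauchy--Schwarz inequality, the second term is bounded in absolute value by $|D|$ for every $f$, where $D=(D_1,\dots,D_k)$.

Under (RH), suppose that $g_{2,n}\log k=O(1)$; this follows from (S). We claim that for large $n$,
\begin{equation}\label{bounds}
\|\rho_n\|_\infty\le Cg_{1,n},\qquad
\|D_j\|_2\le\begin{cases}Cg_{2,n}&\text{under (RK)},\\ C\big(g_{1,n}+g_{2,n}\log(ek/j)\big)&\text{under (RH)}.\end{cases}
\end{equation}
This is clear under (RK). Under (RH), for $t\in J_n$,
\[
\Big|\log\frac{L(t)}{L(k/n)}\Big|\le g_{2,n}\Big|\log\frac{nt}k\Big|\le2g_{2,n}\log k=O(1).
\]
The bound on $\rho_n$ follows, and so does $|\beta_n(t)|\le C(g_{1,n}+g_{2,n}+g_{2,n}|\log(nt/k)|)$. For $t\in[U_j,U_{j+1}]$ we have $|\log(nt/k)|\le|\log(nU_{j+1}/k)|+E_j$. By \eqref{malm}, $\log(nU_{j+1}/k)$ is independent of $E_j$ and has $L^2$ norm at most $2+\log(k/j)$. This proves \eqref{bounds}. In both cases it follows that
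\begin{equation}\label{Dnorm}
\E|D|\le C\sqrt k\,(g_{1,n}+g_{2,n}).
\end{equation}

\section{Pointwise laws of $T_n(f)$ and counterexamples}\label{sec3}

The quantity that replaces $\sum f(j)$ in (C1) is
\[
N_k(f)=\Big(\sum_{j=1}^kf(j)^2\Big)^{1/2}+\sum_{j=1}^k\frac{|f(j)|}{\sqrt j}.
\]
Up to a constant, it gives the best bound on $R_n$ that depends only on the size of the weights.

\begin{theorem}\label{t:ineq}
Let $2(k+1)\le n$. For every real sequence $f$ and every bounded Borel function $\rho$,
\begin{equation}\label{main}
\|R_n(f,\rho)\|_2\le4\|\rho\|_\infty N_k(f).
\end{equation}
Conversely, for every weight $w$ there are $f$ and $\rho$ with $0\le f\le w$, $\|\rho\|_\infty\le1$ and $\|R_n(f,\rho)\|_2\ge N_k(w)/42$.
\end{theorem}

\begin{proof}
Let $\|\rho\|_\infty\le1$. By Lemma \ref{l:dec}, $\rho(U_j)-\rho(U_{j+1})=\xi_j-\eta_j+\zeta_j$. Each of the sequences $(\xi_j)$ and $(\eta_j)$ is orthogonal with terms of norm at most one, and $\|\zeta_j\|_2\le4/\sqrt j$. Therefore
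\[
\|R_n(f,\rho)\|_2\le2\Big(\sum_{j\le k}f(j)^2\Big)^{1/2}+4\sum_{j\le k}|f(j)|j^{-1/2}.
\]
The converse is proved in Subsection \ref{app1}.
\end{proof}

\begin{theorem}\label{t:point}
Under (RK), for any weight $f$, which may depend on $n$,
\begin{equation}\label{pw}
T_n^*(f)-V_n^*(f)=O_P\Big(\frac{g_{1,n}N_k(f)+g_{2,n}a_n(f)}{\sigma_n(f)}\Big).
\end{equation}
Under (RH) with $g_{2,n}\log k=O(1)$, the same holds with $a_n(f)$ replaced by
\[
\tilde a_n(f)=\sum_{j\le k}f(j)j^{-1}\log(ek/j).
\]
In both cases (S) implies $T_n^*(f)\leadsto\mathcal L(f)$ for every fixed $f$ satisfying (K1), and $T_n^*(f)\leadsto\mathcal N(0,1)$ for every $f$ satisfying (K2).
\end{theorem}

\begin{proof}
Insert \eqref{bounds} and \eqref{main} in \eqref{red}, and note that $a_n(f)\le N_k(f)$. The Cauchy--Schwarz inequality gives $N_k(f)\le2k\sigma_n(f)$ and $a_n(f)\le\tilde a_n(f)\le C\sqrt k\,\sigma_n(f)$. So the difference is $O_P(\delta_n)$.
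\end{proof}

The term $g_{2,n}a_n(f)$ is implicit in the proof given in \cite{ld}; the new term is the first one. We always have $N_k(f)\le2\sum_{j\le k}f(j)$, and for $f(j)\asymp j^\tau$ with $\tau>0$ the gain is of order $\sqrt k$. We now show that it cannot be larger.

An \emph{envelope} is a nondecreasing function $g:(0,1)\to[0,\infty)$ such that $g(0+)=0$ and, for some constant $C$, $g(2u)\le Cg(u)$ for $u<1/2$. Given envelopes $\bar p$ and $\bar b$, let $\cD_K(\bar p,\bar b)$ be the family of all $F$ satisfying (RK), for a fixed $\gamma$, with $|p|\le\bar p$ and $|b|\le\bar b$. Define $\cD_H(\bar p,\bar b)$ in the same way from (RH). The letter $\cD$ stands for either family. For $\tau>0$ put
\[
f_\tau(j)=j^\tau\big(2+\cos\sqrt j\,\big),\qquad
v_n=\frac{k^{\tau+1/2}}{\sigma_n(f_\tau)}\asymp\begin{cases}k&\text{if }\tau>1/2,\\ k/\sqrt{\log k}&\text{if }\tau=1/2,\\ k^{\tau+1/2}&\text{if }\tau<1/2.\end{cases}
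\]
The weight $f_\tau$ satisfies (K1) if $\tau<1/2$ and (K2) if $\tau\ge1/2$.

Fix a nonzero $C^\infty$ function $\chi$ with values in $[0,1]$ and support in $(1/2,3/4)$. Let $W$ be the continuous centred Gaussian process on $[1/4,1]$ with covariance $1/\max(s,t)$, and put
\[
\Psi_\tau(x)=\frac14\int\chi(t)\,t^{\tau-1/2}\cos\Big(\frac{\sqrt t\,x(t)}2\Big)\,dt .
\]

\begin{theorem}\label{t:lower}
Let $\tau>0$, and let $\bar p$ and $\bar b$ be envelopes.

(a) Suppose that $\limsup v_n\bar p(k/n)>0$. There are $F\in\cD(\bar p,0)$, a number $\theta>0$ and a subsequence along which
\[
T_n^*(f_\tau)\leadsto Z+\theta\Psi_\tau(W),
\]
where $Z$ has the limit law of $V_n^*(f_\tau)$. The variable $Z+\theta\Psi_\tau(W)$ has positive mean. If $\tau\ge1/2$, it is nondegenerate and not normal. The function $Q$ is $C^\infty$, and $-uQ'(u)$ has a positive limit at zero.

(b) Suppose that $\limsup v_nk^{-1/2}\bar b(k/n)>0$, and that $\tau\ne1$ if $\cD=\cD_H$. There are $F\in\cD(0,\bar b)$ and a subsequence along which $T_n^*(f_\tau)-V_n^*(f_\tau)$ tends in probability to a nonzero constant.
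\end{theorem}

\begin{proof}
(a) Choose $n_1<n_2<\cdots$ along which $v_n\bar p(k/n)$ stays away from zero, and so sparse that the intervals $J_{n_i}$ are disjoint and lie in $(0,1/2)$. Write $k_i=k(n_i)$, let $\epsilon_i=\theta/v_{n_i}$, and put
\begin{equation}\label{kappa}
\kappa_n(u)=-\chi(nu/k)\sin\sqrt{nu},\qquad r=\sum_i\epsilon_i\kappa_{n_i}.
\end{equation}
The $i$-th term of $r$ is supported in $[k_i/(2n_i),3k_i/(4n_i)]\subset J_{n_i}$. On this interval $|r|\le\epsilon_i$ and $|ur'(u)|\le C\epsilon_i\sqrt{k_i}$, which tends to zero. Define
\[
Q(u)=\gamma\big(-\log u+r(u)\big)\qquad\text{or}\qquad Q(u)=-\log u+r(u)-\int_u^1\frac{r(t)}t\,dt .
\]
The first is (RK) with $p=e^{\gamma r}-1$, and the second is (RH) with $p=-r$. In both, $b=0$ and $c=1$, and in the second $d=1$. The function $-uQ'(u)$ tends to $\gamma$ or to $1$. After discarding finitely many $n_i$ it is positive everywhere. As $Q(1)=0$, we obtain the distribution of a variable $X>1$. By the doubling property, $|p|\le\bar p$ if $\theta$ is small enough.

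Let $n=n_i$. Then $\rho_n=\epsilon_i\kappa_n$ and $|\beta_n|\le\epsilon_i$, so $|D|=O_P(\epsilon_i\sqrt k)=o_P(1)$. By \eqref{abel}, the part $2j^\tau$ of $f_\tau$ contributes at most $4k^\tau$ to $|R_n(f_\tau,\kappa_n)|$. The other part is treated in Lemma \ref{l:res}. With the process $W_n$ of that lemma, \eqref{red} becomes
\begin{equation}\label{expan}
T_n^*(f_\tau)=V_n^*(f_\tau)+\theta\Psi_\tau(W_n)+o_P(1).
\end{equation}
Both $V_n^*(f_\tau)$ and $W_n$ converge weakly. Along a further subsequence they converge jointly to a pair $(Z,W)$, which gives the stated limit.

We have $\E Z=0$. Since $\sqrt t\,W(t)/2$ is $\mathcal N(0,1/4)$, we also have
\[
\E\Psi_\tau(W)=e^{-1/8}\Psi_\tau(0)>0.
\]
The zero function is in the support of $W$, so this identity also shows that $\Psi_\tau(W)$ is not constant.

Let $\tau\ge1/2$. The variables $V_n^*(f_\tau)$ and $W_n(t)$ are linear forms in the $E_l-1$, with bounded variances and with coefficients tending to zero uniformly. By Lindeberg's theorem, $(Z,W)$ is jointly Gaussian and centred. As $\Psi_\tau$ is even, $Z$ and $\Psi_\tau(W)$ are uncorrelated, so the limit has variance larger than one. As $\Psi_\tau$ is bounded, its tail at $x\to\infty$ is $\exp(-(1+o(1))x^2/2)$. No normal law has both properties.

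(b) Choose a sparse sequence in the same way, let $\epsilon_i=\theta\sqrt{k_i}/v_{n_i}\to0$, and take
\[
p=0,\qquad b(u)=\sum_i\epsilon_i\chi(n_iu/k_i),\qquad c=d=1.
\]
For small $\theta$ we have $0\le b\le\min(\bar b,1/2)$. Then $Q(1)=0$, and $-uQ'(u)$ equals $\gamma+b$ or $(1-b)L$, which is positive. For $n=n_i$, uniformly on $J_n$, we have $\beta_n(kt/n)=\epsilon_i(\psi(t)+o(1))$, where
\[
\psi=\chi/\gamma\quad\text{under (RK)},\qquad\psi(t)=\int_t^1\frac{\chi(x)}x\,dx-\chi(t)\quad\text{under (RH)}.
\]
The function $\psi$ is bounded and uniformly continuous, and $\max_{j\le k+1}|nU_j-j|=o_P(k)$. So \eqref{red} gives
\[
T_n^*(f_\tau)-V_n^*(f_\tau)=\theta k^{-\tau}\sum_{j=1}^kj^{\tau-1}\big(2+\cos\sqrt j\,\big)\psi(j/k)E_j+o_P(1).
\]
The main term has variance $O(k^{-2\tau}\sigma_n^2(f_\tau))=o(1)$. By the Riemann--Lebesgue lemma its mean tends to $2\theta\int_0^1t^{\tau-1}\psi(t)\,dt$. This integral equals $\int t^{\tau-1}\chi(t)\,dt$ times $1/\gamma$ under (RK), and times $1/\tau-1$ under (RH).
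\end{proof}

By the convergence of types theorem, no other deterministic centring and scaling restores asymptotic normality in part (a) when $\tau\ge1/2$. The examples for $\cD_H$ satisfy (RH); we do not claim that $F$ itself is in the Gumbel domain.

\section{The functional law of $T_n(f)$}\label{sec4}

Let $\cF$ be any nonempty class of weights, and write $\|z\|_\cF=\sup_{f\in\cF}|z(f)|$. The formula
\begin{equation}\label{semi}
\|x\|=\sup_{f\in\cF}\frac1{\sigma_n(f)}\Big|\sum_{j=1}^k\frac{f(j)}jx_j\Big|
\end{equation}
defines a seminorm on $\mathbb R^k$ with $\|x\|\le|x|$. Each supremum below is this seminorm evaluated at a random vector, so it is finite and measurable. Weak convergence in $\ell^\infty(\cF)$ is understood as in \cite{vw}.

\begin{theorem}\label{t:func}
Assume (RK) or (RH), and (S). For every class $\cF$,
\begin{equation}\label{transfer}
\|T_n^*-V_n^*\|_\cF=O_P(\delta_n)\big(1+\|V_n^*\|_\cF\big).
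\end{equation}
Consequently $T_n^*$ converges weakly in $\ell^\infty(\cF)$ if and only if $V_n^*$ does, and the limits are the same.
\end{theorem}

\begin{proof}
Put $M_n=\E\|V_n^*\|_\cF=\E\|(E_j-1)_{j\le k}\|$. Let $\|\rho\|_\infty\le1$. By Lemmas \ref{l:dec} and \ref{l:dom},
\begin{equation}\label{maximal}
\E\sup_{f\in\cF}\frac{|R_n(f,\rho)|}{\sigma_n(f)}\le\E\|(j\xi_j)_j\|+\E\|(j\eta_j)_j\|+\E|(j\zeta_j)_j|\le16kM_n+4k .
\end{equation}
Together with \eqref{red}, \eqref{bounds} and \eqref{Dnorm}, this gives
\begin{equation}\label{mean}
\E\big(\mathbf 1_{\Omega_n}\|T_n^*-V_n^*\|_\cF\big)\le C\delta_n(1+M_n).
\end{equation}
The Poincar\'e inequality for the exponential law (see \cite{bl}) states that $\operatorname{Var}\phi(E_1,\dots,E_k)\le4$ whenever $\phi$ is $1$-Lipschitz for the Euclidean norm. Applied to \eqref{semi}, it gives $M_n=\|V_n^*\|_\cF+O_P(1)$. So \eqref{mean} implies \eqref{transfer}.

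If $V_n^*$ converges weakly, then $\|V_n^*\|_\cF=O_P(1)$. If $T_n^*$ converges weakly, then \eqref{transfer} gives $\|V_n^*\|_\cF\le O_P(1)+o_P(1)\|V_n^*\|_\cF$, and again $\|V_n^*\|_\cF=O_P(1)$. In either case $\|T_n^*-V_n^*\|_\cF\to0$ in probability, which completes the proof.
\end{proof}

Thus an entropy condition on $\cF$ is needed only for the Pareto process, and it has no effect on the assumption on $F$. That assumption is the weakest possible in the following sense.

\begin{theorem}\label{t:iff}
Let $\bar p$ and $\bar b$ be envelopes, and let $\cD$ be $\cD_K(\bar p,\bar b)$ or $\cD_H(\bar p,\bar b)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $k\,\bar p(k/n)+\sqrt k\,\bar b(k/n)\to0$.
\item[(ii)] For every $F\in\cD$, and every class $\cF$ such that $V_n^*$ converges weakly in $\ell^\infty(\cF)$, the process $T_n^*$ converges weakly to the same limit.
\item[(iii)] For every $F\in\cD$ we have $T_n^*(f_2)\leadsto\mathcal N(0,1)$, where $f_2(j)=j^2(2+\cos\sqrt j)$.
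\end{enumerate}
\end{theorem}

\begin{proof}
By the doubling property, (i) implies (S) for every $F\in\cD$, and (ii) follows from Theorem \ref{t:func}. Taking $\cF=\{f_2\}$ in (ii) gives (iii). If (i) fails, then Theorem \ref{t:lower} with $\tau=2$ and $v_n\asymp k$ shows that (iii) fails.
\end{proof}

\section{Special classes}\label{sec5}

We first consider weights of the same size as the powers studied in \cite{dl,ld,ldd}. For these, (C1) reads $\sqrt k\,v_ng_{1,n}\to0$. It can be improved by exactly the factor $\sqrt k$, in the Gaussian and in the non-Gaussian range.

\begin{corollary}
Let $\tau>0$, let $\bar p$ and $\bar b$ be envelopes, and let $\cD=\cD_K(\bar p,\bar b)$. Then $T_n^*(f)$ has the same limit law as $V_n^*(f)$ for all $F\in\cD$ and all weights $f(j)\asymp j^\tau$ if and only if
\[
v_n\big(\bar p(k/n)+k^{-1/2}\,\bar b(k/n)\big)\to0 .
\]
The same holds for $\cD=\cD_H(\bar p,\bar b)$ if $\tau\ne1$.
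\end{corollary}

\begin{proof}
For such weights $N_k(f)\asymp k^{\tau+1/2}$, $a_n(f)\asymp\tilde a_n(f)\asymp k^\tau$ and $\sigma_n(f)\asymp\sigma_n(f_\tau)$. Also $\log k=o(v_nk^{-1/2})$. Sufficiency follows from Theorem \ref{t:point} and necessity from Theorem \ref{t:lower}.
\end{proof}

Next take $f_{K,n}(j)=jK(j/k)$ for a kernel $K:[0,1]\to[0,\infty)$. Then $T_n(f_{K,n})/a_n(f_{K,n})$ is a kernel estimator of the form introduced in \cite{cdm}. For an $\alpha$-H\"older kernel, \eqref{abel} alone leads to the condition $k^{3/2-\alpha}g_{1,n}\to0$. The sharp exponent is $1-\alpha/2$, which joins the exponent in (S) to the classical one.

\begin{corollary}
Let $0<\alpha<1$.

(1) Assume (RK) or (RH), and $k^{1-\alpha/2}g_{1,n}+\sqrt k\,g_{2,n}\to0$. Then $T_n^*(f_{K,n})\leadsto\mathcal N(0,1)$ for every nonzero $\alpha$-H\"older kernel $K$.

(2) Let $\bar p$ be an envelope with $\limsup k^{1-\alpha/2}\bar p(k/n)>0$. There are a positive $\alpha$-H\"older kernel $K$ and $F\in\cD(\bar p,0)$ such that $T_n^*(f_{K,n})$ has a non-normal limit along a subsequence.
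\end{corollary}

\begin{proof}
(1) Let $K_0$ be the piecewise linear interpolant of $K$ on $\lceil\sqrt k\rceil$ equal intervals. Its Lipschitz constant is $O(k^{(1-\alpha)/2})$, and $\|K-K_0\|_\infty=O(k^{-\alpha/2})$. Apply \eqref{abel} to $jK_0(j/k)$ and \eqref{main} to $j(K-K_0)(j/k)$. This gives
\[
\|R_n(f_{K,n},\rho_n)\|_2=O\big(g_{1,n}k^{(3-\alpha)/2}\big).
\]
Since $\sigma_n^2(f_{K,n})\sim k\int K^2$, the claim follows from \eqref{red}, \eqref{Dnorm} and Lindeberg's theorem.

(2) Take a sparse sequence $(n_i)$ along which $k^{1-\alpha/2}\bar p(k/n)$ stays away from zero, with $4\le k_{i+1}/k_i\to\infty$ and $\sum_ik_i^{-\alpha/2}\le1$. Put
\[
K(t)=2+\sum_ik_i^{-\alpha/2}\cos\sqrt{k_i\max(t,1/4)} .
\]
Then $1\le K\le3$ and $|K(t)-K(t')|\le\sum_ik_i^{-\alpha/2}\min(2,\sqrt{k_i}\,|t-t'|)$. Splitting this sum at $\sqrt{k_i}\,|t-t'|=1$ shows that $K$ is $\alpha$-H\"older. Construct $F$ as in Theorem \ref{t:lower}(a), with
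\[
\epsilon_i=\theta\,\sigma_{n_i}(f_{K,n_i})\,k_i^{-(3-\alpha)/2}\le3\theta k_i^{\alpha/2-1}.
\]
The construction applies, because $\epsilon_i\sqrt{k_i}\to0$ and $\epsilon_i\le C\theta\bar p(k_i/n_i)$.

Let $n=n_i$, and split $R_n(f_{K,n},\kappa_n)$ according to the terms of $K$. The constant and the terms before the $i$-th form a bounded function with Lipschitz constant $o(k^{(1-\alpha)/2})$. By \eqref{abel} they contribute $o(k^{(3-\alpha)/2})$. The terms after the $i$-th have a sum that is uniformly $o(k^{-\alpha/2})$. By \eqref{main} they contribute $o_P(k^{(3-\alpha)/2})$. By Lemma \ref{l:res}, the $i$-th term contributes $k^{(3-\alpha)/2}(\Psi_1(W_n)+o_P(1))$. Hence
\[
T_n^*(f_{K,n})=V_n^*(f_{K,n})+\theta\Psi_1(W_n)+o_P(1),
\]
and the argument that follows \eqref{expan} applies unchanged.
\end{proof}

The threshold in (S) is also attained by a familiar distribution. Let $X=\lceil U^{-\gamma}\rceil$, with $U$ uniform, be a Pareto variable rounded up to an integer. Hill's estimator for rounded Pareto data was studied by Matsui, Mikosch and Tafakori \cite{mmt}. By \eqref{abel} it keeps its normal limit when $k=o(n^{2\gamma/(2\gamma+1)})$. For arbitrary weights the range is smaller.

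\begin{corollary}\label{c:round}
Let $X=\lceil U^{-\gamma}\rceil$ and $c_n=\gamma$. Then $T_n^*(f)\leadsto\mathcal N(0,1)$ for every weight satisfying (K2) if and only if $k=o(n^{\gamma/(\gamma+1)})$. In this range the conclusion of Theorem \ref{t:func} holds too.
\end{corollary}

\begin{proof}
Here (RK) holds with $b=0$ and $0\le p(u)\le u^\gamma$, so $k=o(n^{\gamma/(\gamma+1)})$ implies (S). Necessity is proved in Subsection \ref{app2}.
\end{proof}

\section{Technical lemmas}\label{sec6}

In the first two lemmas, $2(k+1)\le n$ and $\rho$ is a Borel function with $|\rho|\le1$. For $1\le j\le k$ put
\[
q_j(t)=\binom njt^j(1-t)^{n-j},\qquad H_j(t)=\frac{q_j'(t)}{q_j(t)}=\frac jt-\frac{n-j}{1-t},
\]
and
\begin{align*}
\xi_j&=\rho(U_j)-j\int_{U_j}^{U_{j+1}}\frac{\rho(t)}t\,dt,\\
\eta_j&=\rho(U_{j+1})-(n-j)\int_{U_j}^{U_{j+1}}\frac{\rho(t)}{1-t}\,dt,\\
\zeta_j&=\int_{U_j}^{U_{j+1}}\rho(t)H_j(t)\,dt .
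\end{align*}

\begin{lemma}\label{l:dec}
We have $\rho(U_j)-\rho(U_{j+1})=\xi_j-\eta_j+\zeta_j$. Moreover,
\begin{gather*}
\E(\xi_j\mid U_{j+1},\dots,U_n)=0,\qquad\E(\eta_j\mid U_1,\dots,U_j)=0,\\
\E\xi_j^2\le1,\qquad\E\eta_j^2\le1,\qquad\E\zeta_j^2\le16/j .
\end{gather*}
In particular, each of the sequences $(\xi_j)$ and $(\eta_j)$ is orthogonal.
\end{lemma}

\begin{proof}
The identity is immediate. A change of variable gives
\begin{equation}\label{hardy}
\xi_j=h(E_j)-\int_0^{E_j}h(x)\,dx,\qquad h(x)=\rho\big(U_{j+1}e^{-x/j}\big).
\end{equation}
The variable $\eta_j$ has the same form, with $E_j'$ in place of $E_j$ and with $h(x)=\rho(1-(1-U_j)e^{-x/(n-j)})$. Under the respective conditioning, $h$ is fixed and the variable $E=E_j$ or $E_j'$ is standard exponential. Put $I(x)=\int_0^xh$. Integration by parts gives $\E I(E)=\E h(E)$ and $\E I(E)^2=2\E[h(E)I(E)]$. So $h(E)-I(E)$ has mean zero and second moment $\E h(E)^2\le1$. This isometry is known from survival analysis; see \cite{ej}. Orthogonality follows because $\xi_j$ and $\eta_j$ are functions of $(U_j,U_{j+1})$.

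The identity now gives $\|\zeta_1\|_2\le2+1+1=4$. Let $j\ge2$. For $x<t$ we have $\PP(U_j<x,\ U_{j+1}>t)=\binom njx^j(1-t)^{n-j}$. Therefore
\begin{align*}
\E\zeta_j^2&\le\iint_{x<t}\big(H_j(x)^2+H_j(t)^2\big)\binom njx^j(1-t)^{n-j}\,dx\,dt\\
&=\frac1{n-j+1}\int_0^1(1-x)H_j(x)q_j'(x)\,dx+\frac1{j+1}\int_0^1tH_j(t)q_j'(t)\,dt .
\end{align*}
Integrate by parts. The boundary terms vanish, since $j\ge2$ and $n-j\ge2$, and the two integrals become
\[
j\int_0^1\frac{q_j(x)}{x^2}\,dx=\frac n{j-1},\qquad(n-j)\int_0^1\frac{q_j(t)}{(1-t)^2}\,dt=\frac n{n-j-1}.
\]
As $n-j-1\ge n/2$, we obtain $\E\zeta_j^2\le2/(j-1)+2/(j+1)\le6/j$.
\end{proof}

The next lemma compares the two martingales with the Pareto process directly, so that no chaining is needed. Its proof is a standard domination argument; see \cite{kw} for the method.

\begin{lemma}\label{l:dom}
For every seminorm on $\mathbb R^k$, both $\E\|(j\xi_j)_{j\le k}\|$ and $\E\|(j\eta_j)_{j\le k}\|$ are at most $8k\,\E\|(E_j-1)_{j\le k}\|$.
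\end{lemma}

\begin{proof}
Let $E$ and $\tilde E$ be standard exponential variables and $\varepsilon$ a random sign, all independent. Suppose that $\E\psi(E)=0$ and $|\psi(x)|\le1+x$. For convex Lipschitz $\phi:\mathbb R\to\mathbb R$,
\begin{equation}\label{cx}
\E\phi(\psi(E))\le\E\phi\big(\varepsilon(\psi(E)-\psi(\tilde E))\big)\le\E\phi\big(\varepsilon(2+E+\tilde E)\big)\le\E\phi(4\varepsilon E).
\end{equation}
The first step uses Jensen's inequality and symmetry. The second holds because $\E\phi(\varepsilon x)$ is a nondecreasing function of $|x|$. For the third, replace $2$ by the sum of two further independent exponentials, using Jensen's inequality, and then use convexity for the average of four identically distributed terms. Note that $\varepsilon E$ has the same law as $E-\tilde E$.

Let $\hat E_j,\tilde E_j$, $j\le k$, be independent standard exponentials, independent of the sample. In the vector $(j\xi_j/k)_{j\le k}$, replace the $j$-th coordinate by $4(\hat E_j-\tilde E_j)$, in the order $j=1,\dots,k$. At step $j$, condition on $U_{j+1},\dots,U_n$ and on the coordinates already replaced. All coordinates except the $j$-th are then fixed. By \eqref{hardy}, the $j$-th has the form $\psi(E_j)$ with $\psi$ as above. So by \eqref{cx} the expected seminorm does not decrease. Consequently
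\[
\E\|(j\xi_j/k)_j\|\le4\,\E\|(\hat E_j-\tilde E_j)_j\|\le8\,\E\|(E_j-1)_j\|.
\]
For $(\eta_j)$, use the order $j=k,\dots,1$ and condition on $U_1,\dots,U_j$.
\end{proof}

For the last lemma, let $\kappa_n$ be as in \eqref{kappa}, and put
\[
W_n(t)=\sqrt k\sum_{kt\le l\le n}\frac{E_l-1}l,\qquad 1/4\le t\le1 .
\]
The coefficients are at most $4/\sqrt k$, and the variance tends to $1/t$ uniformly. By the invariance principle for Lindeberg arrays, $W_n\leadsto W$ in the uniform norm.

\begin{lemma}\label{l:res}
If $h_n(j)=j^\tau\cos\sqrt j$ for $k/4\le j\le k$, then
\[
k^{-\tau-1/2}R_n(h_n,\kappa_n)=\Psi_\tau(W_n)+o_P(1).
\]
\end{lemma}

\begin{proof}
Let $\nu(t)$ be the number of $U_l$ that do not exceed $kt/n$. With probability tending to one, $k/4\le\nu(t)\le k$ for all $t\in[1/2,3/4]$. On this event,
\begin{equation}\label{integral}
R_n(h_n,\kappa_n)=\int_{1/2}^{3/4}h_n(\nu(t))\Big(\frac{\sqrt k}{2\sqrt t}\,\chi(t)\cos\sqrt{kt}+\chi'(t)\sin\sqrt{kt}\Big)\,dt .
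\end{equation}
The term with $\chi'$ is $O(k^\tau)$. We have $U_{\nu(t)}\le kt/n<U_{\nu(t)+1}$ and $\max_{j\le k}E_j=O_P(\log k)$. So \eqref{malm} gives, uniformly in $t$,
\[
\log\frac{\nu(t)}{kt}=\frac{W_n(\nu(t)/k)}{\sqrt k}+O_P\Big(\frac{\log k}k\Big).
\]
Hence $\nu(t)/k=t+o_P(1)$. By the asymptotic equicontinuity of $W_n$,
\[
\sqrt{\nu(t)}=\sqrt{kt}+y_n(t)+o_P(1),\qquad y_n(t)=\sqrt t\,W_n(t)/2,
\]
again uniformly. Inserting this in \eqref{integral}, we get
\[
\frac{R_n(h_n,\kappa_n)}{k^{\tau+1/2}}=\frac14\int\chi(t)t^{\tau-1/2}\Big(\cos y_n(t)+\cos\big(2\sqrt{kt}+y_n(t)\big)\Big)\,dt+o_P(1).
\]
The first cosine gives $\Psi_\tau(W_n)$. By the Riemann--Lebesgue lemma, the contribution of the second tends to zero along any deterministic sequence $y_n$ that converges uniformly. By the extended continuous mapping theorem \cite[Theorem 1.11.1]{vw}, it tends to zero in probability.
\end{proof}

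\section{Appendix}

\subsection{The lower bound in Theorem \ref{t:ineq}}\label{app1}

Put $A=(\sum_{j\le k}w(j)^2)^{1/2}$ and $B=\sum_{j\le k}w(j)j^{-1/2}$. We find two pairs $(f,\rho)$ with $|f|\le w$ and $|\rho|\le1$, one with $\|R_n\|_2\ge A$ and one with $\|R_n\|_2\ge B/20$. This suffices: $\max(A,B/20)\ge N_k(w)/21$, and passing to the positive or the negative part of $f$ loses at most a factor two.

First let $\rho_m(u)=\operatorname{sign}\sin(2\pi mu)$. Let $f(j)=(-1)^jw(j)$ for $1\le j\le k$, and $f(0)=f(k+1)=0$. For $i\ne j$ the pair $(U_i,U_j)$ has a density, so $\E[\rho_m(U_i)\rho_m(U_j)]\to0$ as $m\to\infty$. Summing by parts,
\[
\lim_{m\to\infty}\|R_n(f,\rho_m)\|_2^2=\sum_{j=1}^{k+1}\big(f(j)-f(j-1)\big)^2\ge2A^2 .
\]
A large $m$ gives the first pair.

Next let $S(u)=\sqrt{(n+2)u}$. For $\vartheta\in\{0,\pi/2\}$ put
\[
\rho^\vartheta(u)=-\sin(S(u)+\vartheta),\qquad f^\vartheta(j)=w(j)\cos\big(\sqrt{j+1}+\vartheta\big).
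\]
Let $S_j$ be the value of $S$ at a beta variable with density $(n+1)q_j$. Since $\PP(U_j<t<U_{j+1})=q_j(t)$, we have $\E(\rho^\vartheta(U_j)-\rho^\vartheta(U_{j+1}))=-\int(\rho^\vartheta)'q_j$. Therefore
\[
\sum_\vartheta\E R_n(f^\vartheta,\rho^\vartheta)=\frac{n+2}{2(n+1)}\sum_{j=1}^kw(j)\,\E\frac{\cos(S_j-\sqrt{j+1})}{S_j}.
\]
The moments of the beta law give $\E S_j^2=j+1$ and $\E S_j^{-2}\le1/j$. By Jensen's inequality, $\E S_j\le\sqrt{j+1}$ and $(j+1)^{-1/2}\le\E S_j^{-1}\le j^{-1/2}$. Using $\cos x\ge1-x^2/2$, we obtain
\begin{align*}
\E\frac{\cos(S_j-\sqrt{j+1})}{S_j}&\ge\E S_j^{-1}-\frac12\Big(\E S_j-2\sqrt{j+1}+(j+1)\E S_j^{-1}\Big)\\
&\ge\frac1{\sqrt{j+1}}-\frac12\Big(\frac{j+1}{\sqrt j}-\sqrt{j+1}\Big)\ge\frac1{\sqrt{2j}}-\frac1{2\sqrt j}\ge\frac1{5\sqrt j}.
\end{align*}
So $\E R_n(f^\vartheta,\rho^\vartheta)\ge B/20$ for one of the two values of $\vartheta$. \qed

\subsection{Necessity in Corollary \ref{c:round}}\label{app2}

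Suppose that $k$ is not $o(n^{\gamma/(\gamma+1)})$. Along a subsequence, to which we restrict $n$, there are integers $l=l(n)\le k$ with $l^{1+\gamma}n^{-\gamma}\to\gamma h$ for some $h\in(0,\infty)$. Put
\[
Y_j=U_j^{-\gamma},\qquad\Delta_j=\frac j\gamma\log\frac{\lceil Y_j\rceil}{\lceil Y_{j+1}\rceil},\qquad\omega_j=\lceil Y_{j+1}\rceil-Y_{j+1},
\]
so that $T_n^*(f)=\sigma_n(f)^{-1}\sum_{j\le k}f(j)j^{-1}(\Delta_j-1)$.

Fix $m$, and let $j_r=l-r\lfloor\sqrt l\rfloor$ for $0\le r\le m$. For $j=j_r$ we have $\gamma Y_{j+1}/j\to1/h$ in probability. Since $Y_j=Y_{j+1}e^{\gamma E_j/j}$,
\begin{equation}\label{lattice}
Y_j-Y_{j+1}=E_j/h+o_P(1),\qquad\Delta_j=h\lceil Y_j-Y_{j+1}-\omega_j\rceil+o_P(1).
\end{equation}

Let $1\le r\le m$, and condition on the $U_i$ with $i\ge j_{r-1}$. Then
\[
Y_{j_r+1}=Y_{j_{r-1}}e^{\gamma G},\qquad G=\sum_{j_r<i<j_{r-1}}E_i/i .
\]
The variable $G$ is independent of the conditioning and has a log-concave density $\varphi$. Its standard deviation is asymptotic to $l^{-3/4}$, so $\sup\varphi=O(l^{3/4})$. The conditional density of $Y_{j_r+1}$ at the point $Y_{j_{r-1}}e^{\gamma x}$ is $\varphi(x)e^{-\gamma x}/(\gamma Y_{j_{r-1}})$. It is unimodal, and its maximum is $O_P(l^{-1/4})$. A unimodal density with maximum $M$ has total variation $2M$, so its periodization modulo one differs from $1$ by at most $2M$. Thus the conditional law of $\omega_{j_r}$ tends to the uniform law in total variation, in probability.

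The pairs $(\omega_{j_{r'}},E_{j_{r'}})$ with $r'<r$ are fixed by this conditioning, and $E_{j_r}$ is independent of the $U_i$ with $i>j_r$. By induction on $r$ and \eqref{lattice}, the vector $(\Delta_{j_1},\dots,\Delta_{j_m})$ converges weakly to $m$ independent copies of
\[
\Delta=h\lceil E/h-\omega\rceil,
\]
where $E$ is standard exponential and $\omega$ is uniform and independent of $E$. We have $\E(\Delta\mid E)=E$, and $0<|\Delta-E|\le h$ almost surely. So $\Delta$ has mean one and a finite variance $v>1$.

Now take $m_i=i!$, and choose $n_1<n_2<\cdots$ inductively. Let $A_i$ be the set $\{j_1,\dots,j_{m_i}\}$ for $n=n_i$. We take $n_i$ so large that the following hold for $n=n_i$.
\begin{enumerate}
\item $\min A_i>k(n_{i-1})$.
\item The law of $m_i^{-1/2}\sum_{j\in A_i}(\Delta_j-1)$ is within Prokhorov distance $1/i$ of the law of the same sum of independent copies of $\Delta$.
\item The sum of $|\Delta_j-E_j|$ over $A_1\cup\dots\cup A_{i-1}$ exceeds $1$ with probability at most $1/i$.
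\end{enumerate}
The third requirement can be met because $\Delta_j-E_j\to0$ in probability for fixed $j$.

Let $f(j)=j$ on $\bigcup_iA_i$ and $f(j)=0$ elsewhere. This fixed weight satisfies (K2), because its support is infinite. For $n=n_i$, the part of the support in $[1,k]$ is $A_1\cup\dots\cup A_i$. Since $m_1+\dots+m_{i-1}=o(m_i)$, the first $i-1$ sets contribute $o_P(1)$ to $T_{n_i}^*(f)$. The central limit theorem then gives $T_{n_i}^*(f)\leadsto\mathcal N(0,v)$ with $v>1$. \qed

\end{document}
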